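\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,hmarginratio=1:1]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\K{\mathcal{K}}
\newcommand\iu{\mathrm{i}}
\newcommand\tv{d_{\mathrm{TV}}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\pf}{Pf}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Bin}{Bin}

\title[A determinantal threshold for real Gaussian matrices]{A sharp threshold for determinantal approximation of the bulk eigenvalues of real Gaussian matrices}
\author{Claude}
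\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the eigenvalues of a normalized $N\times N$ real Gaussian matrix that have modulus less than a fixed $r<1$ and imaginary part greater than $\sqrt{\alpha\log N/N}$. We show that their total variation distance from the class of determinantal point processes with bounded, not necessarily Hermitian, kernels tends to one if $\alpha<1/8$, and equals $N^{1/4-2\alpha+o(1)}$ if $\alpha>1/8$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main Result}
The non-real eigenvalues of a real Gaussian matrix form a Pfaffian point process. Goel, Lopatto, and Xie \cite{GLX} proved a central limit theorem for their number in a bulk Lipschitz domain at a fixed distance from the real axis, using the fact that each correlation function there is exponentially close to a determinant. This paper finds the limits of that approximation when it is required of the whole point process. We prove a lower bound on the distance to all determinantal processes, and we construct a determinantal process that matches it to leading exponential order.

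\begin{definition}
The \emph{real Ginibre matrix} $G_N$ is the $N\times N$ matrix with independent real standard Gaussian entries. Fix $r\in(0,1)$. For $0\le h<r$, let
\[
A_h=\{z\in\C: |z|<r,\ \Im z>h\},
\]
and let $\PP_{N,h}$ be the law of the set of eigenvalues of $N^{-1/2}G_N$ in $A_h$.
\end{definition}

For fixed $h>0$, the domain $A_h$ is admissible in the sense of \cite{GLX}. We allow $h$ to depend on $N$.

\begin{definition}
A point process on $A_h$ is \emph{determinantal} if its correlation functions are $\det(K(z_i,z_j))_{i,j\le k}$ for some bounded Borel function $K\colon A_h^2\to\C$. We set
\[
\delta_N(h)=\inf\big\{\tv(\PP_{N,h},\Q):\Q\text{ is the law of a determinantal process on }A_h\big\},
\]
where $\tv\in[0,1]$ is the total variation distance.
\end{definition}

No symmetry of $K$ is assumed, and neither $K$ nor its bound has to be uniform in $N$. Allowing unbounded Hermitian trace class kernels would not change $\delta_N$, since one may delete the points where $K(z,z)>n$ and let $n\to\infty$.

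\begin{theorem}\label{t:main}
Fix $r\in(0,1)$.
\begin{enumerate}
\item If $h=\sqrt{\alpha\log N/N}$ with $0\le\alpha<1/8$, then $\lim_{N\to\infty}\delta_N(h)=1$.
\item For every $\epsilon>0$ there exist $h_0,N_0>0$ such that, whenever $N\ge N_0$ and $\sqrt{\log N/(8N)}\le h\le h_0$,
\begin{equation}\label{e:main}
N^{1/4}e^{-(2+\epsilon)Nh^2}\le\delta_N(h)\le N^{1/4}e^{-(2-\epsilon)Nh^2}.
\end{equation}
The upper bound is achieved by a process with a Hermitian kernel.
\end{enumerate}
\end{theorem}

In particular, $\delta_N(\sqrt{\alpha\log N/N})=N^{1/4-2\alpha+o(1)}$ for $\alpha>1/8$. For small fixed $h$, the theorem shows that an exponentially accurate determinantal approximation exists for the full law, and that no choice of kernel gives a superexponential one. The theorem concerns the law of the whole configuration. It does not say that particular statistics, such as the counting function, change their behavior at the threshold.

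\subsection{Background}
The correlation functions of $G_N$ were computed in \cite{FN,BS,SW}. Borodin and Sinclair \cite{BS} showed that their local limit at a non-real bulk point is determinantal, and Dubova and Yang \cite{DY} extended this to real matrices with i.i.d.\ entries. Determinantal approximations of fixed order were used for smooth linear statistics in \cite{Kopel}, for counting functions in \cite{GLX}, and for smallest gaps in \cite{LM}. Byun and Lee \cite{BL} recently proved a joint central limit theorem for the real and non-real eigenvalues in a disk. These works treat correlation functions of fixed order, or particular statistics. We know of no earlier lower bound for $\delta_N$, nor of an earlier identification of the threshold.

A footnote in \cite{GLX} leaves aside the question of whether the approximating determinants belong to a point process, and the lack of known positivity for their kernel is the main obstacle in \cite{LM}. This issue is the source of Theorem~\ref{t:main}. The kernel has negative spectrum of size about $e^{-2Nh^2}$ along the lower side of $A_h$. We show that a nearby determinantal process would inherit this negative spectrum, which is impossible. There are roughly $N^{1/2}$ nearly independent places in which to test for the resulting discrepancy, and this gives the factor $N^{1/4}$.

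The lower bound uses a quantitative form of the recovery of a matrix from its principal minors through cycles, an idea found in \cite{Loewy,UBMR}. It also uses Kellogg's observation \cite{Kellogg} on matrices with nonnegative principal minors. For the upper bound, a comparison of kernels in trace norm reaches only $\alpha>1/4$. To reach $\alpha>1/8$, we reduce a likelihood ratio estimate to interpolation by entire functions. We solve the interpolation problem with singular weights, following Berndtsson and Ortega-Cerd\`a \cite{BO}.

\subsection{Outline}
Section~\ref{s:prelim} records the kernels and several general tools. Section~\ref{s:proof} proves the lower bound, first in one window and then in many, and then constructs the approximating process. Two lemmas from Section~\ref{s:prelim} are proved in Section~\ref{s:technical}.

\section{Preliminary Results}\label{s:prelim}

From now on we work with the eigenvalues of $G_N$. Put $H=\sqrt N h$, $\Omega=\sqrt N A_h$, and $L=4\sqrt N$, and let $\PP$ be the law of the eigenvalues in $\Omega$. A restriction of a determinantal process is determinantal, so $\delta_N$ is nonincreasing. We may therefore assume that
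\begin{equation}\label{e:range}
\tfrac1{10}\log N\le H^2\le h_0^2N,
\end{equation}
with $h_0$ small and $N$ large. Constants $c,C>0$ may depend on $r$ and $\epsilon$ unless they are called absolute. We write $\|\cdot\|_1$ for the trace norm.

For a configuration $X=(z_1,\dots,z_k)$ and a kernel $K$, write $|X|=k$ and $K_X=(K(z_i,z_j))_{i,j\le k}$. The symbol $\int dX$ stands for $\sum_{k\ge0}\frac1{k!}\int dz_1\cdots dz_k$. For the processes considered here, the correlation function $\rho$ determines the density with respect to $dX$ (the Janossy density) by
\begin{equation}\label{e:jan}
j(X)=\int(-1)^{|Y|}\rho(X,Y)\,dY.
\end{equation}
Consequently $\int|j-j'|\,dX\le\int2^{|X|}|\rho-\rho'|\,dX$. For probability densities, $\tv=\frac12\int|j-j'|\,dX=\int(j-j')_+\,dX$.

A Hermitian kernel $S$ and an antisymmetric kernel $D$ define the matrix kernel
\[
\K(z,w)=\begin{pmatrix}D(z,w)&S(z,w)\\-S(w,z)&-\overline{D(z,w)}\end{pmatrix}.
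\]
We say that a process is \emph{Pfaffian with kernel} $(S,D)$ if $\rho(X)=\pf\K_X$. Set $V(y)=-\log\erfc(\sqrt2y)$. We regard functions of $y=\Im z$ also as functions of $z$. Define
\begin{align*}
S(z,w)&=\frac{\iu(\bar w-z)}{\sqrt{2\pi}}\,e^{-(z-\bar w)^2/2}\,e^{-(V(z)+V(w))/2},\\
D(z,w)&=\frac{w-z}{\sqrt{2\pi}}\,e^{-(z-w)^2/2}\,e^{-(V(z)+V(w))/2}.
\end{align*}

\begin{lemma}[\cite{BS,SW}]
The process $\PP$ is Pfaffian with kernel $S_N(z,w)=S(z,w)s_N(z\bar w)$ and $D_N(z,w)=D(z,w)s_N(zw)$, where $s_N(z)=e^{-z}\sum_{j=0}^{N-2}z^j/j!$.\footnote{In \cite{GLX} the sum is printed with upper limit $N-1$. Our estimates hold with either limit.}
\end{lemma}

The kernels $S$ and $D$ are invariant under real translations. With $\phi_t(z)=e^{-\iu tz-V(z)/2}$, a Gaussian integral gives
\begin{equation}\label{e:fourier}
S(z,w)=\frac1{2\pi}\int_\R te^{-t^2/2}\phi_t(z)\overline{\phi_t(w)}\,dt,\qquad
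D(z,w)=\frac{-\iu}{2\pi}\int_\R te^{-t^2/2}\phi_t(z)\phi_{-t}(w)\,dt.
\end{equation}
Integration by parts and the identity $\erfc(-x)=2-\erfc(x)$ give, for $t>0$,
\begin{equation}\label{e:norm}
\int_\R e^{2ty-V(y)}\,dy=\frac{e^{t^2/2}}t=\frac1t+\int_0^\infty(e^{2ty}-e^{-2ty})e^{-V(y)}\,dy.
\end{equation}
The next two lemmas are proved in Section~\ref{s:technical}.

\begin{lemma}\label{l:est}
\begin{enumerate}
\item We have $0<V''\le4$. For $y>0$ we have $V''\ge4-2y^{-2}$ and $e^{-V}\le e^{-2y^2}$. For $y\ge1$ we have $e^{-V}\asymp y^{-1}e^{-2y^2}$.
\item If $\Im z,\Im w\ge H$, then
\[
|S(z,w)|\asymp\frac{|z-\bar w|\,e^{-|z-w|^2/2}}{\sqrt{\Im z\Im w}}\le Ce^{-|z-w|^2/3},\qquad |D(z,w)|\le Ce^{-2H^2-|z-w|^2/3}.
\]
\item On $\Omega$, the kernels $S_N-S$ and $D_N-D$ are at most $e^{-cN}$, both uniformly and in trace norm. For integers $k\ne0$, the kernels $S(z+kL,w)$ and $D(z+kL,w)$ have trace norm at most $e^{-ck^2N}$ on $\Omega$.
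\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:stable}
Let $\PP_1,\PP_2$ be Pfaffian processes on $\Omega$ with bounded finite rank kernels $(S_1,D_1)$ and $(S_2,D_2)$. Let $0\le P\le1$ be a finite rank operator on $L^2(\Omega)$. Then $\tv(\PP_1,\PP_2)\le e^{4a}(e^{4b}-1)$, where
\[
a=\|S_1-P\|_1+\|D_1\|_1,\qquad b=\|S_1-S_2\|_1+\|D_1-D_2\|_1.
\]
\end{lemma}

We also use the classical formula for Fredholm minors and its Pfaffian analogue \cite{Rains,Sosh}. They are algebraic identities and do not require positivity.

\begin{lemma}\label{l:jan}
Consider bounded kernels on a bounded set, and define $j$ by \eqref{e:jan}. If $\rho(X)=\det K_X$ and $\det(1-K)\ne0$, then
\[
j(X)=\det(1-K)\det\big(K(1-K)^{-1}\big)_X.
\]
If $\rho(X)=\pf\K_X$ and $\hat\K=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\K$, then $j(\emptyset)^2=\det(1-\hat\K)$. When this is nonzero,
\[
j(X)=j(\emptyset)\pf\big(\K(1-\hat\K)^{-1}\big)_X.
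\]
\end{lemma}

Finally, we need H\"ormander's estimate \cite[Theorem 2.2.1$'$]{Hor}.

\begin{lemma}\label{l:hor}
Let $\psi$ be subharmonic on a planar domain, with $\Delta\psi\ge m$ for a positive continuous function $m$. If $\int|f|^2e^{-\psi}/m<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\psi}\le4\int|f|^2e^{-\psi}/m$.
\end{lemma}

The same statement holds on the cylinder $\mathcal C=\C/L\mathbb Z$ for antiperiodic $f$ and $v$, meaning $f(z+L)=-f(z)$. Indeed, dividing by $e^{\iu\pi z/L}$ and passing to the coordinate $e^{2\pi\iu z/L}\in\C\setminus\{0\}$ changes the weight only by a harmonic function.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\subsection{Lower Bound in One Window}
Fix $\epsilon\in(0,1/2)$, and put $s=2/\sqrt\epsilon$ and $\kappa=4s$. Let $d>4\kappa$ be a large integer, chosen below in terms of $\epsilon$ only. Define
\[
\ell=2\kappa H/d,\qquad q=e^{-\ell^2},\qquad p=q^{20},\qquad B=(-2\kappa H,2\kappa H)\times(H,2H).
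\]
Any factor $e^{O(H)}$ is $q^{o(1)}$ as $H\to\infty$. By Lemma~\ref{l:est}, the Neumann series for $R=S(1-pS)^{-1}$ on $L^2(B)$ converges, and
\begin{equation}\label{e:R}
R(z,w)=S(z,w)+O(p),\qquad |S(z,w)|\asymp e^{-|z-w|^2/2}\qquad(z,w\in B).
\end{equation}
Let $j_S(X)=\det(1-pS)\,p^{|X|}\det R_X$ be the signed Janossy density of the kernel $pS$. Since $p\operatorname{area}(B)\to0$, we have $\det(1-pS)\to1$.

\begin{lemma}\label{l:local}
Suppose $d$ is large enough. Let $\Lambda$ be a Borel kernel on $B$ with $\det\Lambda_X\ge0$ for almost every $X$, and let $c_\Lambda>0$. Then
\[
\int\big|j_S(X)-c_\Lambda p^{|X|}\det\Lambda_X\big|\,dX\ge e^{-(2+\epsilon)H^2}.
\]
\end{lemma}

We prove this by comparing $\Lambda$ and $R$ on a finite set. Take squares of side $H^{-3}$, at mutual distance at least $H^{-3}$, as follows. Place a grid of them, with mesh $2H^{-3}$, in $(-\kappa H,\kappa H)\times(H,H+2)$. For $0\le j\le d$, put $x_j=-\kappa H+j\ell$, and place two more squares within distance $1$ of $x_j+\iu(H+\ell)$.

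Let $Z$ contain one point from each square, so that $n=|Z|=O(H^7)$. We call the two points near $x_j+\iu(H+\ell)$ \emph{anchors} and denote them by $\xi_j,\xi_j'$. Partition $Z$ into $Z_0,\dots,Z_d$ according to which $x_j$ is closest to the real part. We call $Z$ \emph{generic} if, for every cycle of three or four distinct points of $Z$, the argument $\vartheta$ of the product of $S$ along the cycle satisfies $|\sin\vartheta|\ge H^{-40}$.

\begin{lemma}\label{l:negative}
For every such $Z$, the matrix $R_Z$ has an eigenvalue below $-e^{-(2+\epsilon/2)H^2}$.
\end{lemma}

\begin{proof}
Put $y_0=H+1$, $t_0=(y_0+1)/s^2$, and
\[
\mu=e^{-V(y_0)-s^2t_0^2}=e^{-(2+\epsilon/4)H^2+O(H)}.
\]
Let $\nu$ be the complex measure on the line $\Im z=y_0$ with density $(2\pi s^2)^{-1/2}e^{-x^2/(2s^2)+\iu t_0x}$. By \eqref{e:fourier},
\[
\langle\nu,S\nu\rangle=\frac\mu{2\pi}\int_\R te^{-(s^2+1/2)t^2-2t}\,dt\le-c\mu.
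\]
For $\Im z\ge H$ we have $\int|t|e^{-t^2/2}|\phi_t(z)|^2\,dt\le C$. The Cauchy--Schwarz inequality in \eqref{e:fourier} then gives $|S\nu(z)|^2\le C\mu$.

We now move $\nu$ onto $Z$. Let $\Phi=Fe^{-V/2}$ be bounded on the strip $H<y<H+2$, with $F$ holomorphic, and let $Z'$ be the part of $Z$ in this strip. We claim that
\begin{equation}\label{e:quad}
\Big|\int\overline\Phi\,d\nu\Big|\le e^{CH}\max_{Z'}|\Phi|+e^{-4H^2}\sup|\Phi|.
\end{equation}
The part of $\nu$ with $|x|>\kappa H-1$ has mass at most $e^{-7H^2}$. About any other point of the line, the Taylor polynomial of $F$ of degree $\lceil10H^2\rceil$ approximates $F$ within $e^{-6H^2}\sup|F|$ on the disk of radius $1/2$. By Bernstein's inequality, the maximum of this polynomial on the disk is at most twice its maximum over the points of $Z'$ in the disk. Since $V$ varies by $O(H)$ across the strip, \eqref{e:quad} follows.

By the Hahn--Banach theorem, there is a measure $\nu'$ on $Z'$, of total variation at most $e^{CH}$, with $|\int\overline\Phi\,d(\nu-\nu')|\le e^{-4H^2}\sup|\Phi|$ for all such $\Phi$. Taking $\Phi=S(\cdot,z)$ gives $|S\nu-S\nu'|\le Ce^{-4H^2}$ on $\{\Im z\ge H\}$. Hence
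\[
\langle\nu',R\nu'\rangle=\langle\nu',S\nu'\rangle+p\langle S\nu',(1-pS)^{-1}S\nu'\rangle_{L^2(B)}
\le-c\mu+e^{-3H^2}+CpH^2\mu\le-c\mu/2.
\]
The squared Euclidean norm of $\nu'$ is at most $e^{2CH}$, and the lemma follows.
\end{proof}

Some entries of $R_Z$ are too small to be read accurately from $2\times2$ minors. The next lemma recovers them from long cycles, at a cost $q^{-O(d)}=e^{O(\kappa^2H^2/d)}$.

\begin{lemma}\label{l:recover}
There is an absolute constant $C_1$ with the following property. Let $Z$ be generic, and let $\Lambda$ be a matrix indexed by $Z$. Suppose its principal minors of size at most $d+1$ are within $\eta\le q^{2C_1d}$ of those of $R_Z$. Then $\Lambda$ or $\Lambda^{\mathsf T}$ is conjugate, by a diagonal matrix, to a matrix whose entries are within $q^{-C_1d}\eta$ of those of $R_Z$.
\end{lemma}

\begin{proof}
For $I\subset Z$, let $\cyc_I(\Lambda)$ be the sum, over directed cycles with vertex set $I$, of the product of the entries along the cycle. By induction on $|I|$ in the cycle expansion of the determinant, this is a fixed polynomial in the principal minors indexed by subsets of $I$. Thus
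\begin{equation}\label{e:cyc}
\cyc_I(\Lambda)=\cyc_I(R)+O(\eta)\qquad(|I|\le d+1).
\end{equation}
In particular, the diagonal entries agree within $O(\eta)$. We write $x\approx x'$ if $|x-x'|\le q^{-C}\eta$ with $C$ absolute.

\emph{Step 1: orientation.} Call $Z_j\cup Z_{j+1}$ a cluster. For distinct $u,v$ in a cluster, \eqref{e:R} gives $|R_{uv}|\ge q^3$ and $R_{uv}=S(u,v)(1+O(q^{17}))$. Also $\Lambda_{uv}\Lambda_{vu}\approx|R_{uv}|^2$ by \eqref{e:cyc}.

Consider a triangle in a cluster. Its two directed products for $R$ are complex conjugates, and by genericity they differ by at least $q^{10}$. Its two directed products for $\Lambda$ have approximately the same sum and product as these. They therefore approximate the products for $R$, either in the same order or in the opposite order. Call the triangle positive or negative accordingly.

Now take four points of a cluster, and orient the faces of their tetrahedron coherently. The product of the four directed products for $\Lambda$ is $\prod_{\{u,v\}}\Lambda_{uv}\Lambda_{vu}$. If $\vartheta_1,\dots,\vartheta_4$ are the arguments of the faces for $R$, we obtain $\sum\vartheta_i=0$ and $\sum\pm\vartheta_i\approx0$ modulo $2\pi$. So the sum of the $\vartheta_i$ over the negative faces is $\approx0$ modulo $\pi$. A sum over one, two, or three faces is the argument of a cycle of length three or four. By genericity, all four faces have the same sign.

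Any two triangles in a cluster are linked by a chain of tetrahedra, and consecutive clusters share a triangle. After transposing $\Lambda$ if necessary, all triangles in all clusters are positive.

\emph{Step 2: nearby points.} Consider the spanning tree that joins each $\xi_j$ to $\xi_{j+1}$ and to the other points of $Z_j$. Conjugate $\Lambda$ by a diagonal matrix so that it agrees with $R$ in one direction along each edge of the tree. Then it approximately agrees in the other direction too. If this holds for two sides of a positive triangle, it holds for the third. Using the triangles $(u,\xi_{j+1},\xi_j)$ with $u\in Z_{j+1}$, and then the triangles $(u,v,\xi_j)$, we get $\Lambda_{uv}\approx R_{uv}$ throughout each cluster.

\emph{Step 3: distant points.} Let $\eta_m$ be the maximum of $|\Lambda_{uv}-R_{uv}|$ over $u\in Z_i$ and $v\in Z_j$ with $|i-j|\le m$. We claim that if $2\le m\le d$ and $\eta_{m-1}\le q^5$, then
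\begin{equation}\label{e:induct}
\eta_m\le q^{-4}(\eta_{m-1}+q^{-m/2}\eta).
\end{equation}
Since $\eta_1\le q^{-C}\eta$, this proves the lemma by induction.

Take $u\in Z_j$, $v\in Z_{j+m}$, and $I=\{u,\xi_{j+1},\dots,\xi_{j+m-1},v\}$. The points of $I$ are at mutual distance at least $\ell-3$, so the off-diagonal entries of $R_I$ are at most $q^{1/2-o(1)}$ in modulus. Let $\Pi_{uv}$ be the sum of the products of $\Lambda$ along the paths from $u$ to $v$ that visit each point of $I$ once. Then $\cyc_I(\Lambda)$ is $\Lambda_{uv}\Pi_{vu}+\Lambda_{vu}\Pi_{uv}$ plus terms that involve neither $\Lambda_{uv}$ nor $\Lambda_{vu}$. From \eqref{e:cyc},
\begin{equation}\label{e:linear}
\big|(\Lambda_{uv}-R_{uv})\Pi_{vu}+(\Lambda_{vu}-R_{vu})\Pi_{uv}\big|\le q^{-o(1)}(\eta+q^{m/2}\eta_{m-1}).
\end{equation}

Let $\varpi$ be the product of $S$ along the path that runs from left to right. Its first and last steps have squared length at most $(13/4+o(1))\ell^2$, so $|\varpi|\ge q^{m/2+3}$. Every other path crosses each horizontal gap between consecutive points of $I$, and has a step that crosses two gaps. Each gap has length at least $\ell/2-1$. The sum of the squared vertical steps is the same for all paths, up to $O(\ell)$. So the product of $S$ along any other path is at most $q^{1/4-o(1)}|\varpi|$ in modulus. Replacing $S$ by $\Lambda$ changes each product by at most $q^{(m-1)/2+5-o(1)}$. Therefore
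\[
\Pi_{uv}=\varpi\,(1+O(q^{1/5})),\qquad \Pi_{vu}=\overline\varpi\,(1+O(q^{1/5})).
\]

Repeat the argument with $\xi_{j+1}'$ in place of $\xi_{j+1}$. This gives a second inequality \eqref{e:linear}, with a product $\varpi'$. The argument of $\varpi\overline{\varpi'}$ is that of a cycle of length four. After division by $|\varpi|$ and $|\varpi'|$, the two inequalities thus form a linear system whose determinant has modulus at least $H^{-40}$. Solving it gives \eqref{e:induct}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Suppose the inequality fails. Choose the points of $Z$ independently and uniformly in their squares. Almost surely, all principal minors of $\Lambda_Z$ are nonnegative.

We first check that $Z$ is generic with probability $1-o(1)$. Let $z$ be a vertex of a cycle, with neighbors $u\ne v$. By the formula for $S$, the argument of $S(u,z)S(z,v)$ is the sum of an affine function of $z$, whose gradient has length $|u-v|$, and of $\arg\frac{z-\bar v}{z-\bar u}$, whose gradient has length at most $|u-v|/(4H^2)$. Since $H^{-3}\le|u-v|\le CH$, each cycle violates genericity with probability $O(H^{-34})$. There are $O(H^{28})$ cycles.

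The term $X=\emptyset$ shows that $|c_\Lambda-\det(1-pS)|\le e^{-(2+\epsilon)H^2}$. Hence, for $k\le d+1$,
\[
\int_{B^k}|\det R_X-\det\Lambda_X|\,dz_1\cdots dz_k\le Cp^{-k}e^{-(2+\epsilon)H^2}.
\]
By Markov's inequality, with probability $1-o(1)$ all principal minors of $R_Z$ and $\Lambda_Z$ of size at most $d+1$ agree within $\eta=q^{-21(d+1)}e^{-(2+\epsilon)H^2}$. Fix a set $Z$ with all these properties.

Since $q^{-d}=e^{4\kappa^2H^2/d}$, we can choose $d$ so that $q^{-2C_1d}\eta\le e^{-(2+3\epsilon/4)H^2}$. Lemma~\ref{l:recover} gives a matrix $\Lambda'$ with the same principal minors as $\Lambda_Z$ such that $\|\Lambda'-R_Z\|\le\beta:=ne^{-(2+3\epsilon/4)H^2}$.

Let $-\lambda$ be the eigenvalue from Lemma~\ref{l:negative}. Along the segment from the Hermitian matrix $R_Z$ to $\Lambda'$, the eigenvalues move continuously and stay within $\beta$ of the spectrum of $R_Z$. So $\det(\zeta+\Lambda')$ has a zero with $|\zeta-\lambda|\le2n\beta$. This zero satisfies $\zeta\ne0$ and $|\arg\zeta|<\pi/(2n)$. But the polynomial is monic of degree $n$ with nonnegative coefficients, so its real part is positive at every such $\zeta$. This is a contradiction.
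\end{proof}

\subsection{Lower Bound in Many Windows}
If $h_0$ is small, then $\Omega$ contains real translates $B_1,\dots,B_M$ of $B$ at mutual distance at least $12H$, where $c\sqrt N/H\le M\le\sqrt N$. By \eqref{e:range}, $M\le e^{5H^2}$. We also take $h_0$ so small that the errors $e^{-cN}$ in Lemma~\ref{l:est} are at most $e^{-48H^2}$.

\begin{lemma}\label{l:many}
With $\eta=\frac18e^{-(2+\epsilon)H^2}$, we have
\[
\delta_N(h)\ge\tv\big(\Bin(M,\tfrac12),\Bin(M,\tfrac12+\eta)\big)-e^{-4H^2}.
\]
\end{lemma}

\begin{proof}
Let $\Q$ be determinantal on $\Omega$. Restrict $\PP$ and $\Q$ to $\bigcup B_i$, and keep each point independently with probability $p$. This multiplies the kernels by $p$ and does not increase the distance. Call the resulting laws $\PP'$ and $\Q'$. Let $\PP_i$ be the marginal of $\PP'$ on $B_i$, and put $\PP^0=\bigotimes_i\PP_i$.

We first show that
\begin{equation}\label{e:product}
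\tv(\PP',\PP^0)\le e^{-4H^2}.
\end{equation}
The kernel of $\PP^0$ is obtained from that of $\PP'$ by deleting the entries between different windows. By Lemma~\ref{l:jan}, the two densities have the form $j'(\emptyset)p^{|X|}\pf\mathcal R'_X$ and $j^0(\emptyset)p^{|X|}\pf\mathcal R^0_X$, with $\mathcal R^0$ block diagonal. By Lemma~\ref{l:est}, the unthinned kernel has bounded row integrals, and the deleted entries are $O(e^{-48H^2})$. The power series in $p$ therefore give
\[
|\mathcal R^0|\le C,\qquad|\mathcal R'-\mathcal R^0|\le e^{-40H^2},\qquad\big|\log\big(j'(\emptyset)/j^0(\emptyset)\big)\big|\le Me^{-40H^2}.
\]
The entries of the inverse of an antisymmetric matrix are, up to sign, Pfaffian minors divided by its Pfaffian. Applying this in each window, we obtain
\[
\E_{\PP^0}\|(\mathcal R^0_X)^{-1}\|\le M\sum_{k\ge1}\frac{(Cp\operatorname{area}(B))^k}{k!}(2k)^2(2k-1)!!\le CM.
\]
Also $\E_{\PP^0}|X|\le CM$. Outside an event of $\PP^0$-probability $CMe^{-10H^2}$, both $|X|$ and $\|(\mathcal R^0_X)^{-1}\|$ are at most $e^{10H^2}$. In that case $\|(\mathcal R^0_X)^{-1}(\mathcal R'_X-\mathcal R^0_X)\|_1\le Ce^{-10H^2}$. Since $\pf^2=\det$ and both densities are nonnegative, their ratio is $1+O(e^{-10H^2})$. This proves \eqref{e:product}.

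Next, expand the $k$-point correlation function of $\PP_i$ as a sum over $(2k-1)!!$ pairings. The terms without $D_N$ add up to $p^k\det(S_N)_X$. Every other term contains both a factor $D_N$ and a factor $\overline{D_N}$. The correlation function thus differs from $p^k\det S_X$ by at most $k!(Cp)^ke^{-4H^2}$. By the inequality following \eqref{e:jan}, the density of $\PP_i$ is within $Ce^{-4H^2}$ in $L^1$ of the translate of $j_S$.

Under $\Q'$, thinning ensures that $B_1\cup\dots\cup B_i$ is empty with positive probability. By Lemma~\ref{l:jan}, the density on this union is a constant times $p^{|X|}\det\Lambda_X$ for some kernel $\Lambda$. Thinning also ensures that $B_i$ is empty with positive conditional probability, given almost any configuration $Y$ in the earlier windows. Hence $\det\Lambda_Y>0$. The conditional density on $B_i$ then has the form required in Lemma~\ref{l:local}, with the Schur complement of $\Lambda_Y$ as its kernel. Let $E_i$ be the event, depending measurably on $Y$, on which this conditional density exceeds the density of $\PP_i$. We conclude that
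\[
\Q'(E_i\mid Y)-\PP_i(E_i)\ge\tfrac12\big(e^{-(2+\epsilon)H^2}-Ce^{-4H^2}\big)\ge2\eta.
\]

After observing $B_i$, toss a coin that shows heads with probability $\frac12(1+\mathbf 1_{E_i}-\PP_i(E_i))$. Under $\PP^0$, these coins are independent and fair. Under $\Q'$, each shows heads with conditional probability at least $\frac12+\eta$, so the number of heads stochastically dominates $\Bin(M,\frac12+\eta)$. The distance between the two binomial laws is attained on an upper tail event, so it is a lower bound for $\tv(\PP^0,\Q')$. Combining this with \eqref{e:product} proves the lemma.
\end{proof}

\subsection{A Periodic Model}
For the upper bound we pass to the cylinder $\mathcal C$, where the kernels can be diagonalized. Regard $\Omega$ as a subset of $U=\{z\in\mathcal C:H<\Im z<L\}$. From now on, $t$ ranges over $\frac{2\pi}L(\mathbb Z+\frac12)$. The functions $\phi_t$ are then antiperiodic and orthogonal on $U$. By \eqref{e:norm},
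\[
P(z,w)=\frac1L\sum_{t>0}te^{-t^2/2}\phi_t(z)\overline{\phi_t(w)}
\]
is an orthogonal projection on $\mathcal C$. Define
\[
a_t=\int_H^Le^{2ty-V(y)}\,dy,\qquad\omega_t=\frac{e^{t^2/2}}t-a_t+a_{-t}.
\]
The sequence $\omega_t$ is odd, and \eqref{e:norm} shows that $\omega_t\ge1/t$ for $t>0$. For an odd sequence $f_t$, let $\K_n[f_t]$ be the matrix kernel of the pair
\[
\Big(\frac1L\sum f_t\phi_t(z)\overline{\phi_t(w)},\ \frac{-\iu}L\sum f_t\phi_t(z)\phi_{-t}(w)\Big),
\]
where the sums run over the $2n$ frequencies with $|t|<2\pi n/L$.

\begin{lemma}\label{l:periodic}
There is a point process on $U$ with correlation function $\pf\K_n[te^{-t^2/2}]_X$ and density
\[
j_n(X)=\pf\K_n[1/\omega_t]_X\prod_{0<t<2\pi n/L}\frac{\omega_t}{\omega_t+a_t-a_{-t}}.
\]
For all large $n$, its restriction to $\Omega$ is within $e^{-cN}$ of $\PP$ in total variation.
\end{lemma}

\begin{proof}
The construction is a periodic version of the one in \cite{BS}. Let $(\mathbf e_t)$ be a basis of $\C^{2n}$, and define
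\[
v(z)=\sum_te^{-\iu tz}\mathbf e_t,\qquad\alpha(z)=\frac{e^{-V(z)}}L\,v(z)\wedge v(\bar z),\qquad\omega=\sum_{t>0}\omega_t\,\mathbf e_t\wedge\mathbf e_{-t}.
\]
Integrating in the horizontal variables and using \eqref{e:norm}, we find
\begin{gather}
\omega+\int_U\alpha=\sum_{t>0}\frac{e^{t^2/2}}t\,\mathbf e_t\wedge\mathbf e_{-t},\label{e:full}\\
\omega=\frac1{2\iu L}\int_{0<x<x'<L}v(x)\wedge v(x')\,dx\,dx'+\int_{\{\Im z>0\}\setminus U}\alpha.\label{e:omega}
\end{gather}
Wick's formula for the top exterior power states that
\begin{equation}\label{e:wick}
\alpha(z_1)\wedge\dots\wedge\alpha(z_k)\wedge\frac{\omega^{n-k}}{(n-k)!}=\pf\K_n[1/\omega_t]_X\,\frac{\omega^n}{n!}.
\end{equation}
Here the contraction of $v(z)$ with $v(w)$ is $\sum_te^{-\iu t(z-w)}/\omega_t$. The resulting factors $\pm\iu$ in the diagonal entries of the matrix kernel cancel in the Pfaffian.

To see that this Pfaffian is nonnegative, insert \eqref{e:omega} into \eqref{e:wick}, and use de Bruijn's identity \cite{dB},
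\[
\frac1{m!}\Big(\int_{x<x'}v(x)\wedge v(x')\Big)^m=\int_{x_1<\dots<x_{2m}}v(x_1)\wedge\dots\wedge v(x_{2m}).
\]
By the Vandermonde formula, $v(\zeta_1)\wedge\dots\wedge v(\zeta_{2n})$ is a fixed form times $\prod_{i<j}\sin(\pi(\zeta_j-\zeta_i)/L)$. Ordered real points contribute positive factors. A pair $(z,\bar z)$ contributes $-\iu\sinh(2\pi\Im z/L)$, and the remaining factors combine into squared moduli. Thus both the left side of \eqref{e:wick} and $\omega^n$ are nonnegative multiples of $\iu^{-n}$ times the fixed form. Hence $j_n\ge0$.

Integrating \eqref{e:wick} over additional points in $U$ replaces $\omega$ by the form \eqref{e:full}. This shows that $j_n$ has mass one and has the stated correlation function.

By \eqref{e:fourier} and Poisson summation, the correlation kernel converges as $n\to\infty$ to the pair $\sum_k(-1)^kS(z+kL,w)$, $\sum_k(-1)^kD(z+kL,w)$. For $t>0$, the norms in $L^2(\Omega)$ satisfy $\|\phi_t\|^2\le Le^{t^2/2}/t$ and $\|\phi_{-t}\|^2\le L/(2t)$, so the convergence holds in trace norm. Apply Lemma~\ref{l:stable} to the periodic process and $\PP$, using the truncation of $P$ compressed to $\Omega$. The same norm bounds give $a\le CL$, and Lemma~\ref{l:est} gives $b\le e^{-cN}$ for large $n$. The distance is therefore at most $e^{C\sqrt N-cN}$.
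\end{proof}

We can now define the approximating process. On $U$, let
\[
E^\pm(z,w)=\frac1L\sum_{t>0}\omega_t^{-1}\phi_{\pm t}(z)\overline{\phi_{\pm t}(w)},\qquad j_\Q(X)=\frac{\det E^+_X}{\det(1+E^+)}.
\]
The series converge uniformly. The operators $E^\pm$ have orthogonal ranges and eigenvalues $a_{\pm t}/\omega_t$. By Lemma~\ref{l:jan}, $j_\Q$ is the density of a determinantal process $\Q$ with the bounded Hermitian kernel
\begin{equation}\label{e:KQ}
K_\Q(z,w)=\frac1L\sum_{t>0}\frac{\phi_t(z)\overline{\phi_t(w)}}{e^{t^2/2}/t+a_{-t}}.
\end{equation}
As operators on $U$, we have $0\le K_\Q\le P$.

The first component of $\K_n[1/\omega_t]$ converges to $E^+-E^-$. The next lemma shows that the negative part is usually much smaller than the positive part on the points of $\Q$.

\begin{lemma}\label{l:interp}
There is a number $\gamma$, with $e^{-2H^2}\le\gamma\le e^{-2H^2+CH^{3/2}}$, such that the matrix inequality $E^-_X\le\gamma E^+_X$ holds with $\Q$-probability at least $1-e^{-2H^2}$.
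\end{lemma}

\begin{proof}
\emph{Step 1: a bound on overcrowding.} We claim that every smooth, compactly supported $f\ge0$ on $\mathcal C$ satisfies
\begin{equation}\label{e:crowd}
\log\E_\Q\exp\Big(\sum_{z\in X}f(z)-\frac1\pi\int f\Big)\le C\big(\|\Delta f\|_\infty+e^{-L}\big)\int f.
\end{equation}
Since $K_\Q\le P$, differentiation of the Fredholm determinant gives
\[
\log\E_\Q e^{\sum_X f}\le\log\det\big(1+P(e^f-1)P\big)=\int_0^1\int f(z)\,b_\sigma(z)\,dz\,d\sigma.
\]
Here $b_\sigma(z)$ is the supremum of $\Phi(z)/\int_{\mathcal C}\Phi$ over functions $\Phi=|F|^2e^{\sigma f-V}$, where $Fe^{-V/2}$ is a nonzero element of the range of $P$.

Put $\beta=1+\|\Delta f\|_\infty/4$. Since $V''\le4$, the function $w\mapsto\Phi(w)e^{\beta|w-z|^2}$ is subharmonic. Averaging it against $e^{-\beta|w-z|^2}$ on the disk $|w-z|<L/2$ gives $b_\sigma\le\beta\pi^{-1}(1-e^{-L^2/4})^{-1}$. This proves \eqref{e:crowd}.

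\emph{Step 2: smoothing the points.} Let $b=C_2\sqrt H$, with $C_2$ a large constant. On $J=[H-2b,L+2b]$, define the radius
\[
\varrho(y)=b+\frac{(y-H)(L-y)}{4L}.
\]
Then $|\varrho'|\le1/4$, $b/2\le\varrho\le\min(y,L/8)$, and $\int_J\varrho^{-2}\le C/b$. Also $\varrho\le b$ on $J\setminus(H,L)$.

Let $\eta(y)\in[0,1]$ be a smooth function that equals one on $[H,L]$, is supported in $(H-b,L+b)$, and satisfies $\eta^{(k)}=O(b^{-k})$. Fix a smooth radial probability density $\chi$ supported in the unit disk. For $z$ in the support of $\eta$, put $\chi_z(w)=\varrho(z)^{-2}\chi((w-z)/\varrho(z))$. If $\chi_z(w)\neq0$, then $\Im w\in J$ and $\varrho(w)\asymp\varrho(z)$. Define
\[
\Sigma(w)=\sum_{z\in X}\chi_z(w)-\frac1\pi\int\chi_z(w)\eta(z)\,dz.
\]

For fixed $w$, the function $f(z)=\varrho(w)^2\eta(z)\chi_z(w)$ satisfies $\int f\le C\varrho(w)^2$ and $\|\Delta f\|_\infty\le C\varrho(w)^{-2}$. Applying \eqref{e:crowd} to $cb^2f$ gives
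\[
\Q\big(\varrho(w)^2\Sigma(w)>b^2/2\big)\le e^{-cb^4}.
\]
Moreover, $\Q(|X|>L^3)\le e^{-L^2}$, because $\E_\Q e^{|X|}\le e^{(e-1)\tr K_\Q}\le e^{CL^2}$. When $|X|\le L^3$, the function $\varrho^2\Sigma$ is $CL^3$-Lipschitz. A union bound over a grid of mesh $L^{-4}$ shows that
\begin{equation}\label{e:good}
\Sigma\le b^2/\varrho^2\quad\text{on }\{\Im w\in J\},
\end{equation}
except with probability $CL^{10}e^{-cb^4}+e^{-L^2}$. By \eqref{e:range}, this is at most $e^{-2H^2}$ if $C_2$ is large. Fix a configuration $X$ satisfying \eqref{e:good}.

\emph{Step 3: a subharmonic weight.} Let $k_z(w)=\log|w-z|^2-\int\log|w-u|^2\chi_z(u)\,du$. This function is supported in the disk $|w-z|\le\varrho(z)$, where
\[
-2\log\frac{\varrho(z)}{|w-z|}\le k_z(w)\le0,\qquad\Delta k_z=4\pi(\delta_z-\chi_z).
\]
Put $H_1=H-2b-15b^2\int_J\varrho^{-2}$, so that $H-H_1\le Cb$. Let $\theta(y)$ be the $C^1$ function that vanishes for $y\le H_1$ and has $\theta''=-1$ on $(H_1,H-2b)$, $\theta''=15b^2/\varrho^2$ on $J$, and $\theta''=0$ above $J$. Then $\theta'\le0$, and hence $\theta\le0$. Define
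\[
\psi=V+\theta+\sum_{z\in X}k_z-\frac1\pi\int k_z\,\eta(z)\,dz,\qquad\text{so that}\qquad\Delta\psi\ge V''+\theta''-4\eta-4\pi\Sigma.
\]

By Lemma~\ref{l:est} and \eqref{e:good}, the last expression is at least $(13-4\pi)b^2/\varrho^2>0$ on $J$. It is at least $2$ on $[H_1-2,H-2b)$, and it equals $V''>0$ elsewhere. So $\Delta\psi$ has a positive continuous minorant that is at least $1$ on $[H_1-1,H_1]$. In addition, the weight has three properties:
\begin{itemize}
\item $\psi=V$ for $y\le H_1$;
\item $\psi\le V+Cb^2$ outside $U$;
\item $e^{-\psi}$ is not integrable near any point of $X$.
\end{itemize}

\emph{Step 4: interpolation.} Let $g(z)=\sum_{t>0}g_te^{\iu tz}$ be a finite sum. Let $\eta_0(y)$ be a smooth cutoff, with bounded derivative, that increases from zero to one on $[H_1-1,H_1]$. By Lemma~\ref{l:hor}, there is an antiperiodic solution of $\bar\partial v=g\bar\partial\eta_0$ with
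\[
\int_{\mathcal C}|v|^2e^{-\psi}\le C\int_{y>H_1-1}|g|^2e^{-V}.
\]
The function $v$ is holomorphic near $X$, so it vanishes on $X$. Thus $F=\eta_0g-v$ is entire and antiperiodic, equals $g$ on $X$, and satisfies
\[
\int_{\mathcal C\setminus U}|F|^2e^{-V}\le e^{Cb^2}\int_{y>H_1-1}|g|^2e^{-V}\le Le^{Cb^2-2(H_1-1)^2}\sum_{t>0}\frac{|g_t|^2}{t}.
\]

Expand $F=\sum_tF_te^{-\iu tz}$. Since $e^{-V}\to2$ as $y\to-\infty$, only positive $t$ occur. The left side above equals $L\sum_{t>0}|F_t|^2(e^{t^2/2}/t-a_t)$. We have $a_{-t}\le\int_{-\infty}^{-H}e^{2ty-V}\,dy\le e^{t^2/2}/t-a_t$, so $1/t\le\omega_t\le2(e^{t^2/2}/t-a_t)$. It follows that
\[
\sum_{t>0}\omega_t|F_t|^2\le\gamma\sum_{t>0}\omega_t|g_t|^2,\qquad\gamma=2e^{Cb^2-2(H_1-1)^2}.
\]
This $\gamma$ obeys the stated bounds. Finally, for a vector $\zeta$ indexed by $X$, the quantity $L\zeta^*E^-_X\zeta$ is the supremum of $|\sum_{z\in X}\overline{\zeta_z}\,g(z)e^{-V(z)/2}|^2$ subject to $\sum\omega_t|g_t|^2\le1$. The corresponding formula holds for $E^+_X$ and $F$. Since $F=g$ on $X$, we conclude that $E^-_X\le\gamma E^+_X$.
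\end{proof}

\begin{lemma}\label{l:upper}
We have $\limsup_{n\to\infty}\int(j_\Q-j_n)_+\,dX\le C\gamma\sqrt L$.
\end{lemma}

\begin{proof}
We may assume that $\gamma\sqrt L\le1$. The densities $j_n$ converge pointwise to a function $j\ge0$. By dominated convergence, it suffices to bound $\E_\Q(1-j/j_\Q)_+$.

The matrix $E^+_X$ is positive definite $\Q$-almost surely. Let $T=(E_X^+)^{-1/2}E^-_X(E_X^+)^{-1/2}$, and let $\mathcal G$ be the event that $T\le\gamma$. If $\mathsf S$ is positive definite and $\mathsf D$ is antisymmetric, a Schur complement gives
\[
\left|\det\begin{pmatrix}\mathsf D&\mathsf S\\-\overline{\mathsf S}&-\overline{\mathsf D}\end{pmatrix}\right|=\det\mathsf S\,\det\big(\overline{\mathsf S}+\mathsf D^*\mathsf S^{-1}\mathsf D\big)\ge(\det\mathsf S)^2.
\]
On $\mathcal G$ we may take $\mathsf S=E^+_X-E^-_X$. Since $j\ge0$, we obtain
\begin{equation}\label{e:ratio}
\frac{j(X)}{j_\Q(X)}\ge\det(1-T)\prod_{t>0}\frac{\omega_t+a_t}{\omega_t+a_t-a_{-t}}\ge\exp\Big(-(1+\gamma)\tr T+\sum_{t>0}\frac{a_{-t}}{\omega_t+a_t}\Big).
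\end{equation}

Put $\tau=\sum_{t>0}a_{-t}/\omega_t$. For $t>0$ we have $a_{-t}\le e^{-2H^2-2tH}/(2t)$, so $\tau\le L\gamma$. The sum in \eqref{e:ratio} is smaller than $\tau$ by
\[
\sum_{t>0}\frac{a_ta_{-t}}{\omega_t(\omega_t+a_t)}\le e^{-4H^2}\sum_{0<t\le2H}te^{-t^2/2}+\sum_{t>2H}e^{-2H^2-2tH}\le CL\gamma^2.
\]
For $t\le2H$ we used $a_t\le e^{2tH-2H^2}$ and $\omega_t+a_t\ge e^{t^2/2}/t$.

It remains to show that $\tr T$ is not much larger than $\tau$. Let $\beta=(\gamma\sqrt L)^{-1}\in[1,\gamma^{-1}]$. Since $E^+$ and $E^-$ have orthogonal ranges,
\[
\E_\Q\det(1+\beta T)\le\frac{\det(1+E^++\beta E^-)}{\det(1+E^+)}=\det(1+\beta E^-)\le e^{\beta\tau}.
\]
On $\mathcal G$ we have $\log\det(1+\beta T)\ge\beta\tr T/(1+\beta\gamma)$. So $Y=\tr T/(1+\beta\gamma)-\tau$ satisfies $\E_\Q[\mathbf 1_{\mathcal G}e^{\beta Y}]\le1$, and hence $\E_\Q[\mathbf 1_{\mathcal G}Y_+]\le1/\beta$.

Using $1-x\le-\log x$ in \eqref{e:ratio}, we find that on $\mathcal G$,
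\[
1-j/j_\Q\le3\beta\gamma\tau+4Y_++CL\gamma^2.
\]
The right side is nonnegative, and its integral over $\mathcal G$ is at most $C\gamma\sqrt L$. By Lemma~\ref{l:interp}, the complement of $\mathcal G$ contributes at most $e^{-2H^2}\le\gamma$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{t:main}]
The distance between $\Bin(M,\frac12)$ and $\Bin(M,\frac12+\eta)$ is at least $c\min(1,\eta\sqrt M)$, and it tends to one if $\eta\sqrt M\to\infty$. In Lemma~\ref{l:many},
\[
\eta\sqrt M\ge cH^{-1/2}N^{1/4}e^{-(2+\epsilon)H^2}.
\]
If $H^2=\alpha\log N$ with $1/10\le\alpha<1/8$, this diverges for small enough $\epsilon$. This proves (1), since smaller $\alpha$ follow by monotonicity. If $H^2\ge\frac18\log N$, we instead obtain $\delta_N(h)\ge N^{1/4}e^{-(2+2\epsilon)H^2}$. After renaming $\epsilon$, this is the lower bound in \eqref{e:main}.

For the upper bound, restrict the process with kernel \eqref{e:KQ} to $\Omega$. Lemmas~\ref{l:periodic}, \ref{l:interp}, and \ref{l:upper} give
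\[
\delta_N(h)\le CN^{1/4}e^{-2H^2+CH^{3/2}}+e^{-cN}.
\]
This is at most $N^{1/4}e^{-(2-\epsilon)H^2}$ when $h_0$ is small and $N$ is large.
\end{proof}

\begin{remark}
The existence question in the footnote of \cite{GLX} has a negative answer on every domain in the upper half plane, for every $N\ge2$. If all the determinants $\det(S_N)_X$ were nonnegative on an open set, then the Hermitian polynomial kernel $\iu(\bar w-z)\sum_{j\le N-2}(z\bar w)^j/j!$ would be positive semidefinite there. Its coefficient matrix would then be positive semidefinite. But its diagonal is negative when $\Im z<0$. Theorem~\ref{t:main} measures the error that this obstruction forces on every other kernel.
\end{remark}

\begin{remark}
We have not determined the limit of $\delta_N$ at $\alpha=1/8$, nor the exact exponential rate for a fixed $h>0$. We also have not treated domains that reach the unit circle, although part (1) of the theorem passes to any domain containing $A_h$ by restriction.
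\end{remark}

\section{Technical Estimates}\label{s:technical}

\begin{proof}[Proof of Lemma~\ref{l:est}]
We have $e^{2y^2-V(y)}=\sqrt{8/\pi}\int_0^\infty e^{-2x^2-4yx}\,dx$. This gives the bounds on $e^{-V}$. It also shows that $(4-V'')/16$ is the variance of the law on $(0,\infty)$ with density proportional to $e^{-2x^2-4yx}$. For $y>0$, this law is stochastically dominated by the exponential law of rate $4y$, so $4-V''\le2y^{-2}$. The inequality $V''>0$ is the strict log-concavity of the Gaussian tail. This proves (1).

Put $u(z)=e^{(|z|^2-z^2-V(z))/2}$ and $\Gamma(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2}$. Then
\[
S(z,w)=\frac{\iu(\bar w-z)}{\sqrt{2\pi}}u(z)\overline{u(w)}\,\Gamma(z,w),\qquad D(z,w)=\frac{w-z}{\sqrt{2\pi}}u(z)u(w)\,\Gamma(z,\bar w).
\]
Here $|u|^2=e^{2y^2-V}$ and $|\Gamma(z,w)|=e^{-|z-w|^2/2}$. Part (2) follows from (1) and the identity $|z-\bar w|^2=|z-w|^2+4\Im z\Im w$.

For (3), the prefactors of $\Gamma$ are sums of two products of functions of one variable, and they are polynomially bounded in $N$ and $k$. So it suffices to treat $\Gamma$. Passing to finite $N$ removes the positive semidefinite kernel $e^{-|z|^2/2-|w|^2/2}\sum_{j\ge N-1}(z\bar w)^j/j!$. Its diagonal is the probability that a Poisson variable of mean $|z|^2\le r^2N$ is at least $N-1$, which is at most $e^{-cN}$. This gives both the uniform bound and the trace norm bound.

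For the translates, use $\Gamma(z,w)=\pi^{-1}\int\Gamma(z,\zeta)\Gamma(\zeta,w)\,d\zeta$. This bounds the trace norm of $\Gamma$ between two sets $\Omega_1,\Omega_2$ of area at most $\pi N$ by
\[
N\int\exp\Big(-\tfrac12\operatorname{dist}(\zeta,\Omega_1)^2-\tfrac12\operatorname{dist}(\zeta,\Omega_2)^2\Big)\,d\zeta.
\]
The set $\Omega+kL$ is at distance at least $2|k|\sqrt N$ from both $\Omega$ and its reflection in the real axis. The integral is therefore exponentially small in $k^2N$, as required.
\end{proof}

Lemma~\ref{l:stable} is related to trace distance bounds for free fermionic states; see \cite{BMEL}. We give a proof because our kernels need not define positive states.

\begin{proof}[Proof of Lemma~\ref{l:stable}]
Choose orthonormal eigenfunctions $e_1,\dots,e_n$ of $P$ whose span contains the ranges of all the kernels. Let $c_1,\dots,c_n$ be fermionic annihilation operators on $\C^{2^n}$, with vacuum vector $\mathbf o$, and put $c(z)=\sum_j\overline{e_j(z)}c_j$. The map that sends $\Psi$ to the function $X\mapsto\langle\mathbf o,c(z_k)\cdots c(z_1)\Psi\rangle$ is an isometry into $L^2(dX)$.

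For a linear functional $\omega$ on the operators on $\C^{2^n}$, define
\[
j_\omega(X)=\omega\big(c(z_1)^*\cdots c(z_k)^*\,\mathbf o\mathbf o^*\,c(z_k)\cdots c(z_1)\big).
\]
The isometry and the singular value decomposition give $\int|j_\omega|\,dX\le\|\omega\|$. They also show that the correlation function of $j_\omega$ is given by the same expression without the factor $\mathbf o\mathbf o^*$.

Normal ordering identifies the operators with the exterior algebra of $\mathcal V=\operatorname{span}(c_j,c_j^*)$. An antisymmetric form $\mathsf B$ on $\mathcal V$ therefore defines a functional $\omega_{\mathsf B}$. It vanishes in odd degree, and it sends the normally ordered product of $v_1,\dots,v_{2k}$ to $\pf(\mathsf B(v_i,v_j))$. To a kernel $(S,D)$ we associate the form with
\[
\mathsf B(c(z)^*,c(w))=S(z,w),\quad\mathsf B(c(z)^*,c(w)^*)=D(z,w),\quad\mathsf B(c(z),c(w))=-\overline{D(z,w)}.
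\]
The density attached to $\omega_{\mathsf B}$ then has correlation function $\pf\K_X$. So for $(S_i,D_i)$ it is the density of $\PP_i$. For $(P,0)$, the functional is a product state in which mode $j$ is occupied with probability $\langle e_j,Pe_j\rangle$, and it has norm one.

Let $\alpha$ be a linear form on $\mathcal V$ that vanishes on all the $c_j$ or on all the $c_j^*$, and let $|\alpha|$ be its Euclidean norm. There is $v_\alpha\in\mathcal V$, of operator norm $|\alpha|$, with $v_\alpha v+vv_\alpha=\alpha(v)$ for all $v\in\mathcal V$. The graded commutator $\partial_\alpha$ with $v_\alpha$ has norm at most $2|\alpha|$, and it acts on normally ordered products as contraction with $\alpha$. For two such forms $\alpha$ and $\beta$, expansion of the Pfaffian gives
\[
\omega_{\mathsf B+\alpha\wedge\beta}=\omega_{\mathsf B}\circ(1+\partial_\beta\partial_\alpha),\qquad\text{so that}\qquad\|\omega_{\mathsf B+\alpha\wedge\beta}-\omega_{\mathsf B}\|\le4|\alpha||\beta|\,\|\omega_{\mathsf B}\|.
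\]
By the singular value decomposition, the form associated with any pair $(S,D)$ is a sum of terms $\alpha\wedge\beta$ with $\sum|\alpha||\beta|\le\|S\|_1+\|D\|_1$. Adding such terms one at a time, we find that the functional of $(S_1,D_1)$ has norm at most $e^{4a}$. In the same way, it differs from the functional of $(S_2,D_2)$ by at most $e^{4a}(e^{4b}-1)$. The lemma follows.
\end{proof}

\end{document}
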